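\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\newcommand{\E}{\mathrm{E}}
\newcommand{\EFCT}{\mathrm{E[FCT]}}
\newcommand{\EBCT}{\mathrm{E[BCT]}}
\newcommand{\ind}[1]{1_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Mean flow vs batch completion time in the M$^X$/G/1 PSJF queue:
a single calculation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roberts and Rossi derived the mean flow and batch completion times of the stable M$^X$/G/1 queue under preemptive shortest job first (PSJF) scheduling, for i.i.d.\ flow sizes with a density. Their proof treats the two means separately, finding in each case the conditional law of the batch around a tagged flow. This note gives a simpler proof that needs neither law. We weight each flow by $z^k$, where $k$ counts the larger flows in its batch. The weighted mean factorizes by independence, and the two formulas are the cases $z=1$ and $z=0$. The two classical M/G/1 formulas quoted in the original proof are also proved, in one paragraph each.
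\end{abstract}

\section{Introduction}

Datacenter applications often launch many flows at once and then wait for the last of them. A scheduler should therefore be judged on batch completion time (BCT) as well as flow completion time (FCT). Roberts and Rossi \cite[Th.~1]{RR} computed the mean of both for a link with Poisson batch arrivals and preemptive shortest job first (PSJF) scheduling. Earlier analyses of such a link cover discrete priority classes \cite{TT} and the mean FCT under shortest remaining processing time first (SRPT) \cite{GAL}. The aim of this note is to prove the theorem of \cite{RR}, in full, by a simpler argument.

The proof in \cite{RR}, the only one we know, tags a flow and asks what the rest of its batch looks like. The answer depends on how the flow was chosen. An arbitrary flow tends to sit in a wide batch, while the size of the largest flow carries information about both the number and the sizes of the others. Most of that proof is spent working out these two biases. Conditioning on the customer served last is also used for batch sojourn times in polling systems \cite{EABR}.

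We avoid choosing a flow. We sum over all flows of the batch and make the selection through a weight that is a product over the other flows. Their sizes then stay independent with their original distribution, and one calculation gives both means. The same calculation gives the mean time to complete all but $k$ flows of a batch, when $\EBCT$ is finite.

Sec.~\ref{sec:model} fixes the model. In Sec.~\ref{sec:times} we state the theorem and the identity behind it, and compare the two proofs. The complete proof is in the appendix.

\section{Traffic model}
\label{sec:model}

We use the model and terminology of \cite{RR}, making its stability assumption explicit.

\subsection{Batch arrivals are Poisson}

A link of capacity 1 receives i.i.d.\ batches at the points of a rate $\lambda$ Poisson process on the real line. A batch has \emph{width} $B$, with $0<\E[B]<\infty$. Its flow sizes $X_1,\dots,X_B$ are drawn from a positive i.i.d.\ sequence, independent of $B$, with distribution $F$ and density $f$. The largest of them is the batch \emph{length} $L$. Put
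$$m_i(x)=\int_0^x t^i f(t)\,dt, \qquad \rho(x)=\lambda\E[B]m_1(x), \qquad G(p)=\E[p^B].$$
We assume $\lambda\E[B]\E[X_1]<1$ and consider the steady state, in which the link has been empty at arbitrarily early times \cite{Loynes}. No other moment is assumed finite. Expectations take values in $[0,\infty]$, with $0\cdot\infty=0$ and $0^0=1$.

Besides independence of arrivals in disjoint intervals, we use the Mecke equation \cite[Ch.~4]{LP}. If $\Pi$ is a rate $\lambda$ Poisson process with i.i.d.\ marks, $Y$ is a further independent mark and $h\ge0$ is measurable, then
\begin{equation}
\label{eq:mecke}
\E\Big[\sum_{(t,y)\in\Pi} h\big(t,y,\Pi\setminus\{(t,y)\}\big)\Big]=\lambda\int \E[h(t,Y,\Pi)]\,dt .
\end{equation}
In particular, averaging over batches amounts to adding one independent \emph{tagged batch} to the traffic at time 0.

\subsection{Flows of a batch complete in order of size}

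PSJF always serves the flow of smallest original size, and a preempted flow keeps the service it has received. Ties have probability zero. For flow $i$ of the tagged batch, let $T_i$ be its completion time and let
$$K_i=\sum_{j\le B}\ind{X_j>X_i}, \qquad R_i=\sum_{j\le B}X_j\ind{X_j<X_i}$$
be the number of larger flows and the combined size of smaller flows in that batch. The last flow to complete is the one with $K_i=0$. Hence
\begin{equation}
\label{eq:phi}
\Phi(z)=\E\Big[\sum_{i\le B}z^{K_i}T_i\Big]
\quad\text{satisfies}\quad
\EFCT=\frac{\Phi(1)}{\E[B]}, \qquad \EBCT=\Phi(0).
\end{equation}
Empty batches are allowed. They have completion time 0, and the density of $L$ then has total mass $\Pr[B\ge1]$.

\section{Completion times}
\label{sec:times}

\subsection{PSJF}

As observed in \cite{RR}, a flow of size $x$ completes at the end of a busy period fed by flows of size $<x$. The initial work is $x$, plus the backlog $W_x$ of flows of original size $<x$, plus the combined size of the smaller flows in its own batch. The last term is written $\tilde S_x^f$ for an arbitrary flow of size $x$ and $\tilde S_x^b$ for the largest flow of a batch of length $x$. Our $W_x$ is denoted $W_t$ in \cite{RR}.

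\begin{theorem}[Roberts and Rossi]
\label{th:psjf}
Under the assumptions of Sec.~\ref{sec:model},
$$\EFCT=\int_0^\infty\frac{\E[W_x]+\E[\tilde S_x^f]+x}{1-\rho(x)}\,f(x)\,dx,
\qquad
\EBCT=\int_0^\infty\frac{\E[W_x]+\E[\tilde S_x^b]+x}{1-\rho(x)}\,g(x)\,dx,$$
where $g(x)=\E[BF(x)^{B-1}]f(x)$ is the density of $L$ and
\begin{align*}
\E[W_x]&=\frac{\lambda\big(\E[B(B-1)]m_1(x)^2+\E[B]m_2(x)\big)}{2(1-\rho(x))},\\
\E[\tilde S_x^f]&=(\E[B^2]/\E[B]-1)\,m_1(x),\\
\E[\tilde S_x^b]&=\frac{\E[B(B-1)F(x)^{B-2}]}{\E[BF(x)^{B-1}]}\,m_1(x).
\end{align*}
The last expression is read as 0 when $F(x)=0$.
\end{theorem}

The proof rests on one identity about a single batch. For measurable $u,v\ge0$ and $0\le z\le1$, writing $p=F(x)+z(1-F(x))$,
\begin{equation}
\label{eq:key}
\E\Big[\sum_{i\le B}z^{K_i}\big(u(X_i)+v(X_i)R_i\big)\Big]
=\int_0^\infty\big(G'(p)\,u(x)+G''(p)\,m_1(x)\,v(x)\big)f(x)\,dx .
\end{equation}
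Given the batch, the mean of $T_i$ has the form $u(X_i)+v(X_i)R_i$, so (\ref{eq:key}) evaluates $\Phi$.

\subsection{Stragglers}

The values $0<z<1$ are not needed for Theorem~\ref{th:psjf}, but they describe an application that can proceed without its slowest flows. Let $C_k$ be the time until at most $k$ flows of the tagged batch remain, so that $C_0$ is the BCT. The remaining flows are still served in full.

\begin{corollary}
\label{cor:k}
Under the assumptions of Sec.~\ref{sec:model}, if $\EBCT<\infty$ then, for every $k\ge0$,
$$\E[C_k]=\int_0^\infty\frac{(1-F(x))^k}{k!}\;
\frac{G^{(k+1)}(F(x))\,(\E[W_x]+x)+G^{(k+2)}(F(x))\,m_1(x)}{1-\rho(x)}\,f(x)\,dx .$$
\end{corollary}

\subsection{Comparison of proofs}

We keep from \cite{RR} the busy period description of a completion time and the second moment calculation in $\E[W_x]$. From there, the original proof takes five further steps:
\begin{itemize}
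\item it computes $\E[\tilde S_x^f]$ under the size-biased law of $B$;
\item it finds the distribution of $L$ and differentiates it;
\item it finds the mean total size of a batch given both $L$ and $B$;
\item it finds the law of $B$ given $L$ by Bayes' rule;
\item it combines the last two to obtain $\E[\tilde S_x^b]$.
\end{itemize}
All five are replaced by (\ref{eq:key}), whose proof is that the mean of a product of independent factors is the product of their means. The symmetry used is the familiar one that yields densities of order statistics \cite{DN}.

The original proof also quotes the mean busy period and Pollaczek--Khinchin formulas. A reader who grants these can skip the proof of Lemma~\ref{lem:mg1}, which is included to show that they conceal little work. We claim no novelty for it. Its first half is the usual Wald argument. Its second half deduces the mean backlog from the first by serving customers in preemptive last come first served order, a device found in \cite{CN,Shalmon}, for example.

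\section{Conclusion}

The mean FCT and mean BCT of the M$^X$/G/1 PSJF queue come from two values of one generating function, and that function can be computed without finding any conditional law of the batch. The argument does depend on the model: arrivals must be Poisson, sizes within a batch i.i.d., and priorities fixed on arrival. We make no claim about SRPT or processor sharing.

\section*{Appendix: M$^X$/G/1 PSJF}

Consider first a stationary M/G/1 queue with arrival rate $\lambda$, service time $Y\ge0$ and load $\rho=\lambda\E[Y]<1$. Let $W$ be the backlog at time 0 and $A(t)$ the work arriving in the open interval $(0,t)$. The time needed to serve $a$ units of work that give way to all later arrivals is
$$\tau(a)=\inf\{t\ge0:\ t\ge a+A(t)\}.$$
Since $A$ is nondecreasing, $\tau(a)=a+A(\tau(a))$ whenever $\tau(a)$ is finite.

\begin{lemma}[classical]
\label{lem:mg1}
$\E[\tau(a)]=a/(1-\rho)$ and $\E[W]=\lambda\E[Y^2]/(2(1-\rho))$.
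\end{lemma}

\noindent\emph{Proof.}
Let $\tau_n=\min(\tau(a),n)$ for $n\le\infty$. The event $\{t<\tau_n\}$ depends only on arrivals in $(0,t)$, so (\ref{eq:mecke}) gives $\E[A(\tau_n)]=\lambda\E[Y]\int_0^\infty\Pr[t<\tau_n]\,dt=\rho\E[\tau_n]$. For finite $n$ we have $\tau_n\le a+A(\tau_n)$, whence $\E[\tau_n]\le a/(1-\rho)$. Thus $\E[\tau(a)]$ is finite by monotone convergence, and it solves $\E[\tau(a)]=a+\rho\E[\tau(a)]$.

The backlog does not depend on the order of service, so let every arrival preempt all earlier ones. A customer of size $Y$ then takes time $\tau(y)$, computed from the arrivals that follow it, to receive its first $y\le Y$ units of service. If it arrived at time $-t$, its remaining work at time 0 is $\int_0^Y\ind{\tau(y)>t}\,dy$. Summing over past arrivals by (\ref{eq:mecke}) and integrating first in $t$,
$$\E[W]=\lambda\int_0^\infty\E\Big[\int_0^Y\ind{\tau(y)>t}\,dy\Big]dt
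=\lambda\E\Big[\int_0^Y\frac{y}{1-\rho}\,dy\Big]
=\frac{\lambda\E[Y^2]}{2(1-\rho)}. \eqno\square$$

\medskip
\noindent\emph{Proof of identity (\ref{eq:key}).}
Given $B=b\ge1$, the $b$ terms of the sum have the same mean. Take the first and fix $X_1=x$. Then $z^{K_1}=Z_2\cdots Z_b$, where $Z_j=z$ if $X_j>x$ and $Z_j=1$ otherwise. The $X_j$ are independent, with $\E[Z_j]=p$ and $\E[Z_jX_j\ind{X_j<x}]=m_1(x)$. The first term therefore has mean
$$p^{b-1}u(x)+(b-1)p^{b-2}m_1(x)v(x).$$
Multiply by $b$ and average over $b$ and $x$. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{th:psjf}.}
Flows of size $<x$ are unaffected by larger ones. Grouped by batch, the untagged ones form an M/G/1 queue with service time distributed as $Y=\sum_{j\le B}X_j\ind{X_j<x}$, load $\rho(x)$ and backlog $W_x$. Expanding the square gives $\E[Y^2]=\E[B]m_2(x)+\E[B(B-1)]m_1(x)^2$, so Lemma~\ref{lem:mg1} gives $\E[W_x]$.

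Fix the tagged batch. A flow $i$ of size $x$ is served only when no smaller flow is present, so $T_i=\tau(W_x+x+R_i)$, with $\tau$ referring to the above queue. Now $W_x$ depends on arrivals before 0 and the function $\tau$ on arrivals after 0. By Lemma~\ref{lem:mg1}, the mean of $T_i$ given the batch is therefore $u(X_i)+v(X_i)R_i$, with $u(x)=(\E[W_x]+x)/(1-\rho(x))$ and $v(x)=1/(1-\rho(x))$. Identity (\ref{eq:key}) yields
\begin{equation}
\label{eq:all}
\Phi(z)=\int_0^\infty\frac{G'(p)\,(\E[W_x]+x)+G''(p)\,m_1(x)}{1-\rho(x)}\,f(x)\,dx .
\end{equation}
Here $G'(p)=\E[Bp^{B-1}]$ and $G''(p)=\E[B(B-1)p^{B-2}]$. By (\ref{eq:phi}), the case $z=1$, $p=1$ is the formula for $\EFCT$ and the case $z=0$, $p=F(x)$ is the formula for $\EBCT$.

The individual terms have their stated meanings because (\ref{eq:key}) holds for all $u$ and $v$. At $z=0$ it says that $L$ has density $G'(F)f=g$ and that the other flows have conditional mean combined size $G''(F)m_1/G'(F)$. At $z=1$, divided by $\E[B]$, it says that the corresponding density and mean for an arbitrary flow are $f$ and $G''(1)m_1/G'(1)$. \hfill$\square$

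\medskip
\noindent\emph{Proof of Corollary \ref{cor:k}.}
We have $C_k=T_i$ for the flow with $K_i=k$, and $C_k=0$ if $B\le k$. So $\Phi(z)=\sum_k\E[C_k]z^k$, which converges for $z<1$ since $C_k\le C_0$. In (\ref{eq:all}), expand $G'(p)$ and $G''(p)$ in powers of $p-F(x)=z(1-F(x))$. All terms are nonnegative, so we may integrate term by term and compare coefficients. \hfill$\square$

\end{document}
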